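\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathcal S}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\FR}{\operatorname{FR}}
\newcommand{\sxdeg}{\operatorname{sxdeg}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Normalized Ramana-Type Duals for Second-Order Cone and\\
Semidefinite Programming Need Blocks Exactly One Order Larger}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
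The reducing directions of facial reduction can be normalized, and they do not
depend on the objective.  Hu's recent exact dual for second-order cone
programming stays within the Lorentz-cone class by giving up both properties.
We prove that this loss is unavoidable for every dual of Ramana type, that is,
every dual obtained by requiring the slack and finitely many combinations of
the constraints to lie in a fixed set.  A proper cone has an exact dual of
this type with bounded reducing directions and only Lorentz-cone constraints
if and only if it is polyhedral.  For semidefinite programs of order
\(d\geq2\), the least block order of an exact dual of Ramana type is \(d\), and
it is \(d+1\) if the reducing directions must be bounded.  The same order
\(d+1\) is necessary and sufficient for the tangent-space constraint and for
the facial reduction cone.  The lower bound allows any finite number of
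blocks, and it holds for all closed pointed cones whose face chains are no
longer than those of the original block.  We also show that, without
normalization, every homogeneous cone program has an exact dual whose only
conic constraints are memberships in the dual cone.  Finally, every blockwise
Lorentz-cone substitute for the tangent-space constraint in Pataki's dual
forces exponentially large multipliers on programs with bounded data for which
multipliers in \(\{0,1\}\) otherwise suffice.
\end{abstract}

\section{Introduction}

When Slater's condition fails, the facial reduction method of Borwein and
Wolkowicz \cite{BW} repairs conic duality in two stages.  It first finds
reducing directions that identify the smallest face containing the feasible
set.  It then forms the ordinary dual over that face.  The first stage looks
only at the constraints.  Its output can be normalized, and it serves every
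objective function.

Ramana's dual \cite{Ramana,RTW} merges the two stages into one semidefinite
program.  In the form given by Pataki \cite{Pataki}, the reducing directions
can still be normalized and chosen independently of the objective.  The cost
is a larger cone: a block of order \(d\) is replaced by blocks of order
\(2d\).  The exact dual of P\'olik and Terlaky for second-order cone
programming (SOCP) also leaves the original class, and they asked whether this
can be avoided \cite{PT}.  Hu \cite{Hu} has now shown that it can.  His dual
imposes only part of the tangent-space constraint, and it compensates by
multiplying the reducing directions by factors that depend on the objective.

It remained to decide whether the larger cones in the earlier duals do
anything that the original cones cannot do.  We show that they do, and we
determine how much larger they must be.

\subsection{Problem setting}

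Throughout, \(K\subseteq\R^n\) is a proper cone: closed, convex, pointed, and
full-dimensional.  The primal problem is
\begin{equation}
 (P)\qquad p^*=\inf\{\ip cx:Ax=b,\ x\in K\}.
 \label{eq:primal}
\end{equation}
A \emph{scheme} for \(K\) is a set \(\T\subseteq(\R^n)^{k+1}\), for some
\(k\geq0\), that does not depend on \((A,b,c)\).  We write its elements as
\((y_1,\ldots,y_k;y)\).  The associated dual \emph{of Ramana type} is
\begin{equation}
\begin{aligned}
 (D_\T)\qquad \sup\quad&b^T\eta\\
 \text{subject to}\quad
 &(A^T\lambda_1,\ldots,A^T\lambda_k;\ c-A^T\eta)\in\T,\\
 &b^T\lambda_j=0\qquad(1\leq j\leq k).
\end{aligned}
 \label{eq:dual}
\end{equation}
When written for \eqref{eq:primal}, the duals in
\cite{Ramana,Pataki,LP,Hu} all have this form.  We call \(y_1,\ldots,y_k\) the
reducing directions, although \(\T\) need not come from facial reduction.

The scheme is \emph{exact} if, for all data \((A,b,c)\), weak duality holds
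and \((D_\T)\) attains \(p^*\) whenever \(p^*\) is finite.  It is
\emph{normalized} if \(y_1,\ldots,y_k\) are bounded on \(\T\).  No bound is
placed on the slack \(y\), on \(\eta\), or on the auxiliary variables used to
describe \(\T\).

\subsection{Main results and implications}

The main result is Theorem~\ref{thm:rescaling}.  Suppose that \(K\) is a
symmetric cone with an irreducible factor of rank \(r\geq2\), and that an exact
scheme for \(K\) is described by finitely many closed pointed cones whose face
chains have at most \(r\) steps.  Then there is a program with one equation on
which the reducing directions must grow linearly with the objective.  In
particular, the scheme is not normalized.  Together with two constructions,
the theorem has the following consequences.

\begin{enumerate}[leftmargin=2.2em]
\item A proper cone has a normalized exact scheme in SOCP form if and only if
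it is polyhedral.  The same dichotomy holds for SOCP representations of the
tangent-space constraint and of the facial reduction cones of Liu and Pataki
(Corollary~\ref{cor:socp}).  For Lorentz cones, adding \(p\)-norm cones,
three-dimensional power cones, and exponential cones does not help.

\item If \(K\) has a semidefinite lift with blocks of order at most \(d\), then
it has an exact scheme with blocks of order at most \(d\) and a normalized one
with blocks of order at most \(d+1\).  Both have size polynomial in that of
the lift.  Both orders are optimal in the cases of Table~\ref{tab:orders}
(Corollary~\ref{cor:orders}).

\item Every homogeneous cone has an exact scheme whose only conic constraints
are memberships in \(K^*\) (Theorem~\ref{thm:own}).  Thus Hu's answer to the
question of P\'olik and Terlaky extends to all homogeneous cones.

\item The rescaling compounds.  For each blockwise SOCP substitute for the
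tangent-space constraint in Pataki's dual, there are programs with \(N\) blocks
and bounded integer data that require a multiplier of magnitude at least
\(2^N\).  With blocks of order three, multipliers in \(\{0,1\}\) suffice on the
same programs (Proposition~\ref{prop:exp}).
\end{enumerate}

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}lcc@{}}
\toprule
Cone \(K\) & Exact scheme & Normalized exact scheme\\
\midrule
Nonpolyhedral and SOCP-representable & \(2\) & \(3\)\\
Semidefinite matrices of order \(d\geq2\) & \(d\) & \(d+1\)\\
Sums of squares of degree \(\leq2e\) in \(\ell\) variables
 & \(\binom{\ell+e}{e}\) & \(\binom{\ell+e}{e}+1\)\\
\bottomrule
\end{tabular}
\caption{Least order of the semidefinite blocks, with any finite number of
blocks allowed.  Order two is SOCP.  The last column also applies to the
tangent-space constraint and the facial reduction cones.}
\label{tab:orders}
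\end{table}

\subsection{Relation to prior work}

Fawzi \cite{Fawzi} proved that the cone of semidefinite matrices of order three
has no SOCP representation.  Averkov \cite{Averkov} extended this to all block
orders, and Saunderson \cite{Saunderson} to cones with short face chains.
These theorems, like the factorization theorem of Gouveia, Parrilo, and Thomas
\cite{GPT} on which they rest, depend only on the closure of the represented
set.  The closure of the tangent-space constraint is simply \(K^*\times\R^n\),
so they cannot detect the additional order.

We take from \cite{Fawzi,Averkov,Saunderson} the use of neighborliness and of a
Ramsey-type argument to control the faces of each block.  The new step is to
run facial reduction \emph{inside the lift}.  This yields linear norm bounds on
some of the auxiliary variables.

The upper bounds combine known devices.  They use Pataki's tangent-space
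description of facial reduction and his rescaling principle
\cite[Theorem~3 and Corollary~3]{Pataki}, and Hu's splitting of a cone vector
into pieces on which fixed linear maps act \cite{Hu}.

\subsection{Organization}

Section~\ref{sec:prelim} collects facts about lifts and facial reduction.
Section~\ref{sec:main} proves the lower bound, gives the two constructions, and
ends with the exponential example.  Section~\ref{sec:related} places the known
exact duals in this picture and records the limits of the results.

\section{Conic preliminaries and facial reduction}
\label{sec:prelim}

\subsection{Heights and lifts}

Write \(\Sym^d_+\) for the cone of real positive semidefinite matrices of order
\(d\), and \([X]^k\) for the family of \(k\)-element subsets of \(X\).  Faces
are nonempty.  We use freely that nested faces of equal dimension coincide and
that the faces of a product are the products of faces.

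The \emph{height} of a closed pointed convex cone is the largest number of
strict inclusions in a chain of its faces.  Height one means that the cone is a
ray.  A symmetric cone of rank \(r\), such as \(\Sym^r_+\), has height \(r\).
Hyperbolicity cones of degree \(r\) have height at most \(r\); see
\cite{Saunderson}.

A \emph{lift} of a set \(\T\), which need not be closed, is a representation
\begin{equation}
 \T=\pi(V\cap Q),\qquad Q=Q_1\times\cdots\times Q_\nu,
 \label{eq:lift}
\end{equation}
where \(\pi\) is linear, \(V\) is an affine subspace, and the \(Q_i\) are closed
pointed convex cones.  The lift has \emph{height at most \(r\)} if every
\(Q_i\) does.  Following Averkov \cite{Averkov}, let \(\sxdeg\T\) be the least
\(d\geq1\) for which all \(Q_i\) can be taken to be semidefinite cones of order
at most \(d\).  A set is SOCP-representable exactly when \(\sxdeg\T\leq2\), and
\(\sxdeg K=\sxdeg K^*\) \cite[Example~1.5 and Corollary~1.8]{Scheiderer}.

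Lorentz cones, \(p\)-norm cones with \(1<p<\infty\), and three-dimensional power
cones have height two.  The exponential cone has a lift of height two.  To see
this, cut the curved part of the boundary of a base into finitely many short
arcs.  The convex hull of each arc is the intersection of a half-plane with a
strictly convex body, and the cone is the sum of the cones over these hulls.

We homogenize \eqref{eq:lift} by appending to \(Q\) a factor \(\R_+\), with
coordinate \(\tau\), and setting
\[
 L=\operatorname{span}(V\times\{1\}),\qquad C=L\cap(Q\times\R_+).
\]
Let \(\pi\) ignore \(\tau\).  Then \(\pi\) maps \(\{w\in C:\tau=1\}\) onto
\(\T\).  Points of \(C\) with \(\tau=0\) are mapped to recession directions of
\(\T\).  Hence \(\pi(C)=\T\) when \(\T\) is a closed convex cone.

\subsection{Facial reduction and tangent spaces}

The next lemma is the standard facial reduction theorem, followed by Slater
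duality on the last face \cite{BW}, \cite[Section~3]{Pataki}.

\begin{lemma}[Facial reduction]
\label{lem:fr}
Let \(G\) be a closed convex cone, \(L\) a subspace, and \(E\) the smallest face
of \(G\) containing \(L\cap G\).  There are faces
\(G=E^0\supsetneq\cdots\supsetneq E^m=E\), with \(m\geq0\), and vectors
\(g^1,\ldots,g^m\) such that
\[
 g^l\in L^\perp\cap(E^{l-1})^*,\qquad E^l=E^{l-1}\cap(g^l)^\perp
 \qquad(1\leq l\leq m).
\]
Moreover, \((L\cap G)^*=L^\perp+E^*\).
\end{lemma}

For \(u\in K^*\), put \(\tan(u)=(K\cap u^\perp)^\perp\).  The
\emph{tangent-space constraint} and the \emph{facial reduction cones}
\cite{LP} are
\begin{align*}
 T(K)&=\{(u,z):u\in K^*,\ z\in\tan(u)\},\\
 \FR_k(K)&=\{(y_1,\ldots,y_k):
   y_j\in(K\cap y_1^\perp\cap\cdots\cap y_{j-1}^\perp)^*\ \text{for all }j\}.
\end{align*}
Note that
\begin{equation}
 T(K)=\{(u,z):(u,\pm z,0,\ldots,0)\in\FR_k(K)\}\qquad(k\geq2).
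 \label{eq:T-from-FR}
\end{equation}

If \(K\) has height \(h\), then \(\FR_{h+1}(K)\) is an exact scheme
\cite[Theorems~1 and~2]{Pataki}.  Its entries can be scaled independently by
positive numbers.  Therefore
\begin{equation}
 \T_0(K)=\{(y_1,\ldots,y_h;y)\in\FR_{h+1}(K):
   \|y_j\|_\infty\leq1\ (1\leq j\leq h)\}
 \label{eq:T0}
\end{equation}
is a normalized exact scheme.

The cone \(K\) is \emph{nice} if \(F^*=K^*+F^\perp\) for each face \(F\).  For
such cones, \cite[Theorem~3]{Pataki} states that
\((y_1,\ldots,y_k)\in\FR_k(K)\) if and only if there are decompositions
\begin{equation}
 y_j=a_j+r_j,\qquad a_j\in K^*,\qquad r_j\in\tan(a_1+\cdots+a_{j-1}).
 \label{eq:nice}
\end{equation}
Products of semidefinite cones are nice, and for \(K=\Sym^d_+\),
\begin{equation}
 \tan(U)=\{W+W^T:W\in\R^{d\times d},\ \range W\subseteq\range U\}.
 \label{eq:psd-tan}
\end{equation}

Call a scheme \emph{sound} if
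\begin{equation}
 (y_1,\ldots,y_k;y)\in\T,\quad x\in K,\quad \ip{y_j}x=0\ \text{for all }j
 \quad\Longrightarrow\quad \ip yx\geq0.
 \label{eq:sound}
\end{equation}
Soundness clearly implies weak duality for \((D_\T)\).  The converse follows by
taking the \(y_j\) as the rows of \(A\), with \(b=0\), \(c=y\), and \(\eta=0\).
The set \(T(K)\) is a sound scheme with \(k=1\).

\section{The lower bound and matching exact duals}
\label{sec:main}

The lower bound compares a sound scheme with a curve of boundary points of
\(K^*\).  Along a suitable sequence on this curve, each block of a lift behaves
in one of two ways.  Either it contributes nothing to the proof of soundness,
or its entire face chain is used to follow the curve.  A block of the second
kind that is affected by facial reduction turns out to be bounded by the
reducing directions.  No block is then left to carry an unbounded tangent
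vector.

\subsection{Neighborly curves}

Let \(r\geq2\).  An \emph{\(r\)-curve} for \(K\) consists of an open interval
\(J\), a continuously differentiable map \(t\mapsto u_t\in K^*\) on \(J\), and
vectors \(x_S\in K\) for \(S\in[J]^{r-1}\), with two properties.
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=3em]
\item \(\ip{u_t}{x_S}=0\) if and only if \(t\in S\).
\item For each \(t\in J\), the ratio
\[
 \sigma_S(t)=\ip{u_t'}{x_S}/\ip{u_t}{x_S}
\]
tends to \(+\infty\) as all points of \(S\) approach \(t\) from the left, and to
\(-\infty\) as they approach \(t\) from the right.
\end{enumerate}
If \(x\in K\cap u_t^\perp\), then \(s\mapsto\ip{u_s}x\) has a minimum at \(t\).
Hence \(u_t'\in\tan(u_t)\).  By (C2), \(u_t\) and \(u_t'\) are linearly
independent.

\begin{lemma}[Existence of curves]
\label{lem:curves}
The cone \(K\) has an \(r\)-curve in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
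\item \(K\) is symmetric and has an irreducible factor of rank \(r\geq2\).
\item \(K\) is the cone of sums of squares of degree at most \(2e\) in \(\ell\)
variables, where \(\ell,e\geq1\), and \(r=\binom{\ell+e}{e}\).
\item \(K\) is semialgebraic and not polyhedral, and \(r=2\).
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), a simple Euclidean Jordan algebra of rank \(r\) contains the real
symmetric matrices of order \(r\) as a subalgebra.  It is therefore enough to
treat \(\Sym^r_+\).  Let \(v_t=(1,t,\ldots,t^{r-1})^T\), and let \(p_S\) be the
coefficient vector of \(\prod_{s\in S}(t-s)\).  With \(u_t=v_tv_t^T\) and
\(x_S=p_Sp_S^T\),
\[
 \ip{u_t}{x_S}=\prod_{s\in S}(t-s)^2,\qquad
 \sigma_S(t)=\sum_{s\in S}\frac{2}{t-s}.
\]

For (b), let \(J=(0,\infty)\), and let \(u_t\) be evaluation at
\((t,t^{e+1},\ldots,t^{(e+1)^{\ell-1}})\).  On this curve the monomials of
degree at most \(e\) become distinct powers \(t^{\alpha_1},\ldots,t^{\alpha_r}\).
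Let \(x_S\) be the square of the polynomial of degree at most \(e\) that
restricts to the determinant with rows \((s^{\alpha_1},\ldots,s^{\alpha_r})\),
where \(s\) runs through \(t\) and the points of \(S\).  Up to sign, this
determinant is a Vandermonde determinant times a Schur polynomial, and the
latter is positive at positive arguments.  Thus (C1) holds, and
\(\sigma_S(t)-\sum_{s\in S}2/(t-s)\) stays bounded as \(S\) approaches \(t\).

For (c), the boundary of \(K^*\) has a dense subset that is a finite union of
connected smooth hypersurfaces.  If all were flat, \(K^*\) would be polyhedral.
So \(K^*\) is somewhere locally the epigraph of a smooth convex function with
nonzero Hessian.  Restrict this function to a line segment on which it is a
function \(f\) with \(f''>0\).  Let \(u_t\) be the corresponding point of the
graph.  The tangent hyperplane of \(K^*\) at \(u_s\) passes through the origin,
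so it defines \(x_{\{s\}}\in K\) with
\[
 \ip{u_t}{x_{\{s\}}}=f(t)-f(s)-f'(s)(t-s).
\]
This gives (C1), and \((t-s)\sigma_{\{s\}}(t)\to2\) as \(s\to t\).
\end{proof}

\subsection{Facial reduction inside a lift}

Let \(r\geq2\), let \(Q=Q_1\times\cdots\times Q_\nu\) be a product of closed
pointed convex cones of height at most \(r\), and let \(C=L\cap Q\) for a
subspace \(L\).  Let \(X\) be an infinite set, and let \(C_t\subseteq C\) be
nonempty for \(t\in X\).  Suppose that each \(S\in[X]^{r-1}\) is assigned a
linear map \(P_S\) and a linear functional \(\phi_S\) such that
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=3em]
\item \(P_Sw=0\) and \(\phi_S(w)=0\) whenever \(t\in S\) and \(w\in C_t\);
\item \(\phi_S(w)\geq0\) whenever \(w\in C\) and \(P_Sw=0\).
\end{enumerate}
For any \(S\subseteq X\), let \(F_i(S)\) be the smallest face of \(Q_i\) that
contains the component \(w_i\) of every \(w\in\bigcup_{t\in S}C_t\).  Thus
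\(F_i(\varnothing)=\{0\}\).

\begin{lemma}[Bounds on auxiliary variables]
\label{lem:bounds}
There are an infinite set \(Y\subseteq X\) and disjoint sets
\(I,U\subseteq\{1,\ldots,\nu\}\) such that the following hold with
\(G=\prod_iF_i(Y)\).
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item For each \(Z\in[Y]^r\), there is a constant \(\beta\) with
\[
 \sum_{i\in I}\|w_i\|\leq\beta\sum_{S\in[Z]^{r-1}}\|P_Sw\|
 \qquad(w\in L\cap G).
\]
\item For each \(S\in[Y]^{r-1}\), there are vectors \(\mu_S\) and \(g_i(S)\),
with \(g_i(S)\in Q_i^*\) for \(i\in U\), such that
\[
 \phi_S(w)=\ip{\mu_S}{P_Sw}+\sum_{i\in I\cup U}\ip{g_i(S)}{w_i}
 \qquad(w\in L\cap G).
\]
\item \(F_i(\{t\})\) is a ray for all \(i\in U\) and \(t\in Y\).
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: two kinds of blocks.}
By the infinite Ramsey theorem, there is an infinite \(Y\subseteq X\) such that
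\(\dim F_i(S)\) depends only on \(i\) and \(|S|\), for \(S\subseteq Y\) with
\(|S|\leq r\).  Denote this dimension by \(d_i(|S|)\), and put \(G_i=F_i(Y)\).

Call block \(i\) \emph{stable} if \(d_i(j)=d_i(j+1)\) for some
\(0\leq j\leq r-1\).  In that case, \(F_i(S\cup\{t\})=F_i(S)\) for all
\(S\in[Y]^j\) and \(t\in Y\), so \(F_i(S)=G_i\).  Consequently,
\begin{equation}
 F_i(S)=G_i\qquad(i\text{ stable},\ S\in[Y]^{r-1}).
 \label{eq:stable}
\end{equation}

Call the other blocks \emph{moving}.  For a moving block and
\(Z=\{t_1,\ldots,t_r\}\in[Y]^r\), listed in any order,
\begin{equation}
 \{0\}\subsetneq F_i(\{t_1\})\subsetneq F_i(\{t_1,t_2\})\subsetneq\cdots
 \subsetneq F_i(Z).
 \label{eq:chain}
\end{equation}
This chain has \(r\) steps, so it can be neither refined nor extended.  Hence
\(F_i(\{t_1\})\) is a ray, \(F_i(Z)=G_i=Q_i\), and \(F_i(S)\) is a maximal
proper face of \(Q_i\) for every \(S\in[Y]^{r-1}\).

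For \(1\leq j\leq r\), the face
\(F_i(\{t_1,\ldots,t_j\})\cap F_i(Z\setminus\{t_j\})\) lies between the
consecutive members \(F_i(\{t_1,\ldots,t_{j-1}\})\) and
\(F_i(\{t_1,\ldots,t_j\})\) of \eqref{eq:chain}.  It is not the larger one,
because that would give \(F_i(Z\setminus\{t_j\})=F_i(Z)\).  So it is the smaller
one.  Applying this for \(j=r,r-1,\ldots,1\) yields
\begin{equation}
 \bigcap_{S\in[Z]^{r-1}}F_i(S)=\{0\}\qquad(i\text{ moving}).
 \label{eq:meet}
\end{equation}

\emph{Step 2: a common order of reduction.}
For \(S\in[Y]^{r-1}\), put \(L_S=L\cap\ker P_S\).  Apply Lemma~\ref{lem:fr} to
\(G\) and \(L_S\).  Let \(g^1(S),g^2(S),\ldots\) be the reducing vectors and
\(E(S)=\prod_iE_i(S)\) the last face.  By (H1),
\(E_i(S)\supseteq F_i(S)\).  Therefore the face of a stable block never changes
during the reduction.  The face of a moving block changes at most once, and it
then passes directly from \(Q_i\) to \(F_i(S)\).

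Let \(I_l(S)\) be the set of blocks that change at step \(l\).  These sets are
nonempty and disjoint, so the sequence \((I_1(S),I_2(S),\ldots)\) has only
finitely many possible values.  By Ramsey's theorem again, we may replace \(Y\)
by an infinite subset on which this sequence equals a fixed
\((I_1,\ldots,I_m)\).  By Step~1, this does not change \(G\).  Put
\(I=I_1\cup\cdots\cup I_m\), and let \(U\) consist of the moving blocks outside
\(I\).  Part (c) now follows from \eqref{eq:chain}.

\emph{Step 3: proof of (a).}
Fix \(Z\in[Y]^r\), and write \(I_{<l}=I_1\cup\cdots\cup I_{l-1}\).  Let
\(w\in L\cap G\).  Since
\(g^l(S)\in L_S^\perp=L^\perp+\range P_S^T\), the number \(\ip{g^l(S)}w\) is a
linear function of \(P_Sw\).  If \(i\notin I_{<l}\), block \(i\) has not been
reduced before step \(l\), so \(g_i^l(S)\in G_i^*\) and
\(\ip{g_i^l(S)}{w_i}\geq0\).  Discard these nonnegative terms for
\(i\notin I_{<l}\cup I_l\), and sum over \(S\in[Z]^{r-1}\).  For a constant
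\(\beta_l\) independent of \(w\), we obtain
\begin{equation}
 \sum_{i\in I_l}\Bigl\langle\sum_{S\in[Z]^{r-1}}g_i^l(S),\,w_i\Bigr\rangle
 \leq\beta_l\Bigl(\sum_{S\in[Z]^{r-1}}\|P_Sw\|+\sum_{i\in I_{<l}}\|w_i\|\Bigr).
 \label{eq:level}
\end{equation}
For \(i\in I_l\), the vector \(g_i^l(S)\) belongs to \(Q_i^*\) and exposes
\(F_i(S)\).  By \eqref{eq:meet}, \(\sum_Sg_i^l(S)\) is strictly positive on
\(Q_i\setminus\{0\}\).  As \(Q_i\) is closed, the left side of
\eqref{eq:level} is at least a positive constant times
\(\sum_{i\in I_l}\|w_i\|\).  Part (a) follows by induction on \(l\).

\emph{Step 4: proof of (b).}
By (H2) and the last assertion of Lemma~\ref{lem:fr},
\(\phi_S\in L_S^\perp+E(S)^*\).  So there are \(\mu_S\) and
\(g_i(S)\in E_i(S)^*\) with
\[
 \phi_S(w)=\ip{\mu_S}{P_Sw}+\sum_{i=1}^\nu\ip{g_i(S)}{w_i}\qquad(w\in L).
\]
Take \(t\in S\) and \(w\in C_t\).  By (H1), the sum over \(i\) is zero.  Its
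terms are nonnegative, so each vanishes.  Thus the face
\(E_i(S)\cap g_i(S)^\perp\) contains \(F_i(S)\).  By \eqref{eq:stable}, the
terms of the stable blocks vanish on all of \(G\).  Finally, \(E_i(S)=Q_i\) for
\(i\in U\), so \(g_i(S)\in Q_i^*\) for these blocks.
\end{proof}

\subsection{Rescaling is unavoidable}

\begin{theorem}[Forced rescaling]
\label{thm:rescaling}
Let \(K\) have an \(r\)-curve \((u_t)_{t\in J}\), and let \(\T\) be a sound
scheme for \(K\) that has a lift of height at most \(r\).  For all but countably
many \(t\in J\), there is a constant \(\gamma_t\) such that, for all
\(\lambda\in\R^k\) and \(M,\eta\in\R\),
\begin{equation}
 (\lambda_1u_t,\ldots,\lambda_ku_t;\ Mu_t'-\eta u_t)\in\T
 \quad\Longrightarrow\quad
 \max\{|M|,\eta\}\leq\gamma_t\|\lambda\|.
 \label{eq:rescaling}
\end{equation}
\end{theorem}

\begin{proof}
Suppose that the set \(X\) of parameters \(t\) with no such constant is
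uncountable.  Homogenize the lift, and write the result as \(C=L\cap Q\), where
\(Q\) now includes the factor for \(\tau\).  Write
\(\pi(w)=(y_1(w),\ldots,y_k(w);y(w))\).  For \(t\in X\), let \(C_t\) be the set
of \(w\in C\) with \(\tau=1\) such that \(\pi(w)\) has the form on the left of
\eqref{eq:rescaling}.  This set is nonempty, since otherwise
\eqref{eq:rescaling} would hold vacuously.  For \(S\in[X]^{r-1}\), put
\[
 P_Sw=\bigl(\ip{y_j(w)}{x_S}\bigr)_{j=1}^k,\qquad
 \phi_S(w)=\ip{y(w)}{x_S}.
\]
Condition (H1) holds because \(u_t\) and \(u_t'\) are orthogonal to \(x_S\) for
\(t\in S\).  To check (H2), let \(w\in C\) satisfy \(P_Sw=0\), and take
\(w^0\in C_t\) for some \(t\in S\).  The point \(w+w^0\) has \(\tau>0\).  After
division by \(\tau\), soundness gives \(\phi_S(w)=\phi_S(w+w^0)\geq0\).

\emph{Step 1: choice of a limit point.}
Replace \(X\) by an uncountable subset on which \(\dim F_i(\{t\})\) is constant
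for each \(i\).  Then replace it by an uncountable subset that minimizes
\(\sum_i\dim F_i(X)\), and put \(H_i=F_i(X)\).  By minimality, for every face
\(F\subsetneq H_i\),
\begin{equation}
 \{t\in X:F_i(\{t\})\subseteq F\}\quad\text{is countable.}
 \label{eq:generic}
\end{equation}
All but countably many points of a subset of \(\R\) are condensation points of
that set from both sides.  Fix such a point \(t_0\in X\).

Using \eqref{eq:generic}, choose distinct points
\(t_j\in X\cap(t_0-1/j,t_0)\), for \(j\geq1\), so that
\[
 F_i(\{t_j\})\not\subseteq F_i(S)
 \quad\text{whenever }S\subseteq\{t_1,\ldots,t_{j-1}\}
 \text{ and }F_i(S)\neq H_i.
\]
Along any subsequence, the face generated in block \(i\) grows strictly until it
equals \(H_i\).  Hence \(F_i(Y)=H_i\) for every infinite
\(Y\subseteq\{t_1,t_2,\ldots\}\).

Apply Lemma~\ref{lem:bounds} to \(\{t_1,t_2,\ldots\}\), obtaining \(Y,I,U\).
Then \(G=\prod_iH_i\), so \(C_{t_0}\subseteq L\cap G\).  By part (c) and the
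choice of \(X\), we can write \(F_i(\{t_0\})=\R_+e_i\) for \(i\in U\).

\emph{Step 2: a polyhedral relaxation.}
Let \(w\in C_{t_0}\) have parameters \((\lambda,M,\eta)\).  Write
\(w_I=(w_i)_{i\in I}\), and write \(w_i=\alpha_ie_i\), with \(\alpha_i\geq0\),
for \(i\in U\).  For \(S\in[Y]^{r-1}\), put \(\rho_S=\ip{u_{t_0}}{x_S}>0\) and
\(\sigma_S=\sigma_S(t_0)\).  Then \(P_Sw=\rho_S\lambda\), so
Lemma~\ref{lem:bounds}(a) gives
\begin{equation}
 \|w_I\|\leq\beta'\|\lambda\|
 \label{eq:wI}
\end{equation}
with \(\beta'\) independent of \(w\).  Lemma~\ref{lem:bounds}(b) gives
\begin{equation}
 \rho_S(\sigma_SM-\eta)
 =\rho_S\ip{\mu_S}\lambda+\sum_{i\in I}\ip{g_i(S)}{w_i}
  +\sum_{i\in U}\alpha_i\ip{g_i(S)}{e_i}
 \qquad(S\in[Y]^{r-1}).
 \label{eq:equations}
\end{equation}
These infinitely many linear equations define a subspace of the
finite-dimensional space of tuples \((\lambda,M,\eta,w_I,\alpha)\).  Its
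intersection \(\Pi\) with \(\{\alpha\geq0\}\) is therefore a polyhedral cone.

\emph{Step 3: passage to the limit.}
Let \(\Pi_0\) be the part of \(\Pi\) on which \(\lambda=0\) and \(w_I=0\).
Since \(\ip{g_i(S)}{e_i}\geq0\) for \(i\in U\), equations \eqref{eq:equations}
give \(\eta-\sigma_SM\leq0\) on \(\Pi_0\) for every \(S\).  By (C2), the numbers
\(\sigma_S\) are unbounded above.  Hence \(-M\leq0\) on \(\Pi_0\) as well.

By Farkas' lemma, a linear functional that is nonpositive on \(\Pi_0\) is the
sum of a functional that is nonpositive on \(\Pi\) and a linear function of
\((\lambda,w_I)\).  Fix one \(S\in[Y]^{r-1}\).  Together with \eqref{eq:wI},
this gives a constant \(\gamma\) such that
\[
 -M\leq\gamma\|\lambda\|,\qquad
 \eta-\sigma_SM\leq\gamma\|\lambda\|\qquad\text{on }C_{t_0}.
\]
Repeat the argument with the same \(t_0\) and a sequence approaching it from the
right.  The ratios are then unbounded below, and we obtain
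\(M\leq\gamma'\|\lambda\|\) on \(C_{t_0}\).  The three inequalities show that
\eqref{eq:rescaling} holds at \(t_0\) with some constant.  This contradicts
\(t_0\in X\).
\end{proof}

\begin{corollary}[Lower bound]
\label{cor:lower}
If \(K\) has an \(r\)-curve, then no normalized exact scheme for \(K\) has a
lift of height at most \(r\).  Neither has \(T(K)\), nor \(\FR_k(K)\) for any
\(k\geq2\).
\end{corollary}

\begin{proof}
Since \(u_t'\in\tan(u_t)\), the program
\[
 \inf\{\ip{Mu_t'}x:\ip{u_t}x=0,\ x\in K\}
\]
has value zero for all \(t\) and \(M\).  An exact scheme is sound, and it must
contain a point as on the left of \eqref{eq:rescaling} for all \(t\) and \(M\).
If it has a lift of height at most \(r\), fix \(t\) satisfying
\eqref{eq:rescaling} and let \(M\to\infty\).  The reducing directions are then
unbounded.

The sound scheme \(T(K)\) contains \((u_t;Mu_t')\) for all \(t\) and \(M\), so it
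violates \eqref{eq:rescaling} at every \(t\).  The claim for \(\FR_k(K)\) follows
from \eqref{eq:T-from-FR}.
\end{proof}

\subsection{One additional order suffices}

\begin{proposition}[Lifting the facial reduction cones]
\label{prop:upper}
If \(\sxdeg K\leq d\), then \(\FR_k(K)\), \(T(K)\), and the normalized exact
scheme \(\T_0(K)\) have semidefinite lifts with blocks of order at most \(d+1\).
Their sizes are polynomial in \(k\) and the size of the given lift of \(K\).
\end{proposition}

\begin{proof}
For \(U\in\Sym^d_+\) and \(v\in\R^d\),
\[
 v\in\range U\quad\Longleftrightarrow\quad
 \begin{pmatrix}U&v\\v^T&\beta\end{pmatrix}\succeq0
 \ \text{ for some }\beta\in\R.
\]
Applying this to each column of \(W\) in \eqref{eq:psd-tan} represents
\(T(\Sym^d_+)\) by \(d\) blocks of order \(d+1\).  By \eqref{eq:nice}, the claim
holds for \(\FR_k(Q)\) whenever \(Q\) is a product of semidefinite cones of
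order at most \(d\).

In general, homogenization gives \(K=\pi(L\cap Q)\) for such a product \(Q\) and
a subspace \(L\).  Let \(m\) be the height of \(Q\).  We claim that
\((y_1,\ldots,y_k)\in\FR_k(K)\) if and only if there are \(g_{jl}\in L^\perp\)
such that the concatenation of the groups
\begin{equation}
 (g_{j1},\ldots,g_{jm},\ \pi^Ty_j+g_{j0})\qquad(j=1,\ldots,k)
 \label{eq:groups}
\end{equation}
belongs to \(\FR_{k(m+1)}(Q)\).

A sequence belongs to a facial reduction cone exactly when, at each point of the
underlying cone, the first nonzero inner product, if there is one, is positive.
The \(g_{jl}\) vanish on \(L\), which proves sufficiency.  For necessity,
suppose that the first \(j-1\) groups have been chosen, and let \(G\) be the
face of \(Q\) orthogonal to all their entries.  Then
\(\pi(L\cap G)=K\cap y_1^\perp\cap\cdots\cap y_{j-1}^\perp\), so
\(\pi^Ty_j\in(L\cap G)^*\).  Lemma~\ref{lem:fr} supplies at most \(m\) reducing
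vectors, which we pad with zeros, and its last assertion supplies \(g_{j0}\).
This proves the claim.  The remaining statements follow from
\eqref{eq:T-from-FR} and \eqref{eq:T0}.
\end{proof}

\begin{corollary}[Dichotomy for SOCP]
\label{cor:socp}
For a proper cone \(K\) and any \(k\geq2\), the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item \(K\) is polyhedral.
\item \(K\) has an SOCP-representable normalized exact scheme.
\item \(T(K)\) is SOCP-representable.
\item \(\FR_k(K)\) is SOCP-representable.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:upper}, with \(d=1\), shows that (a) implies the other
statements.  For the converse, taking \(A=0\) and \(b=0\) in \eqref{eq:dual}
shows that every exact scheme satisfies
\begin{equation}
 K^*=\{y:(0,\ldots,0;y)\in\T\}.
 \label{eq:slice}
\end{equation}
Also, \(K^*\) is a projection of both \(T(K)\) and \(\FR_k(K)\).  So each of
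(b)--(d) implies that \(K\) is semialgebraic.  If \(K\) were not polyhedral,
Lemma~\ref{lem:curves}(c) and Corollary~\ref{cor:lower} would give a
contradiction.
\end{proof}

\subsection{Exact duals without a larger cone}

We now drop normalization.  Suppose that
\begin{equation}
 K^*=\{y:\A(y)\in\Sym^D_+\}
 \label{eq:spectrahedral}
\end{equation}
for a linear map \(\A\).  Let \(E_{ab}\), for \(1\leq a,b\leq D\), be the matrix
units.  Following Hu's splitting construction \cite{Hu}, define \(\tan'(u)\) to
be the set of \(z\in\R^n\) for which there are \(v_0,v_{ab}^\pm\in K^*\) with
\begin{equation}
 u=v_0+\sum_{a,b}(v_{ab}^++v_{ab}^-),\qquad
 W=\sum_{a,b}\A(v_{ab}^+-v_{ab}^-)E_{ab},\qquad
 \A(z)=W+W^T.
 \label{eq:split}
\end{equation}
The last equation is a linear constraint, so the fixed maps need not preserve
the range of \(\A\).

For any mapping \(\tan'\), and with \(h\) the height of \(K\), let
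\(\T(\tan')\) be Pataki's scheme.  It consists of all
\((y_1,\ldots,y_h;y_{h+1})\) of the form
\begin{equation}
 y_j=q_j+z_j,\qquad q_j\in K^*,\qquad z_1=0,\qquad
 z_j\in\tan'(q_{j-1})\quad(j\geq2).
 \label{eq:pataki}
\end{equation}

\begin{theorem}[Exact duals in the original class]
\label{thm:own}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item If \(K\) is nice and \eqref{eq:spectrahedral} holds, then
\eqref{eq:split}--\eqref{eq:pataki} define an exact scheme.  It consists of
linear equations and \(O(hD^2)\) memberships in \(K^*\).
\item Every homogeneous cone satisfies the hypotheses of \textup{(a)} for some
\(D\).
\item Every proper cone with \(\sxdeg K\leq d\) has an exact scheme with blocks
of order at most \(d\), of size polynomial in that of the given lift.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take \(e\) in the interior of \(K^*\).  The kernel of \(\A(e)\) is
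contained in that of every \(\A(y)\).  So \(\A(e)\) is positive definite on a
subspace containing all the ranges, and Slater duality gives
\(K=\A^T(\Sym^D_+)\).  Therefore
\(K\cap u^\perp=\A^T(\Sym^D_+\cap\A(u)^\perp)\), and
\begin{equation}
 z\in\tan(u)\quad\Longleftrightarrow\quad\A(z)\in\tan(\A(u)).
 \label{eq:section}
\end{equation}

In \eqref{eq:split}, each \(\A(v_{ab}^\pm)\) has its range in that of
\(\A(u)\).  By \eqref{eq:psd-tan} and \eqref{eq:section},
\(\tan'(u)\subseteq\tan(u)\).  Conversely, if \(z\in\tan(u)\), then
\(\A(z)=W+W^T\) with \(W=\A(u)R\) for some matrix \(R\).  Taking
\(v_{ab}^\pm=\max\{\pm R_{ab},0\}\,u\) shows that
\begin{equation}
 z\in\tan'(Mu)\qquad\text{for every }M\geq\sum_{a,b}|R_{ab}|.
 \label{eq:rescale}
\end{equation}

The rest of (a) is the argument of \cite[Corollary~3]{Pataki}.  Let \(x\in K\)
be orthogonal to \(y_1,\ldots,y_h\) in \eqref{eq:pataki}.  For \(j\leq h\), the
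equation \(\ip{z_j}x=0\) implies \(\ip{q_j}x=0\), and hence
\(\ip{z_{j+1}}x=0\).  Thus \(\ip{y_{h+1}}x=\ip{q_{h+1}}x\geq0\), and the scheme
is sound.

For attainment, take an optimal point of the dual defined by \(\FR_{h+1}(K)\),
decomposed as in \eqref{eq:nice}.  Put \(\bar a_j=a_1+\cdots+a_j\) and
\(\bar r_j=r_1+\cdots+r_j\).  The subspaces \(\tan(\bar a_j)\) increase with
\(j\), so \(\bar r_j\in\tan(\bar a_{j-1})\), and \(\bar r_1=0\).  By
\eqref{eq:rescale}, we can choose positive numbers \(M_h,\ldots,M_1\), in this
order, with
\[
 r_{h+1}\in\tan'(M_h\bar a_h),\qquad
 M_j\bar r_j\in\tan'(M_{j-1}\bar a_{j-1})\quad(2\leq j\leq h).
\]
Set \((q_j,z_j)=M_j(\bar a_j,\bar r_j)\) for \(j\leq h\), and
\((q_{h+1},z_{h+1})=(a_{h+1},r_{h+1})\).  The slack is unchanged, and the new
reducing directions are linear combinations of the old ones.  This gives a
feasible point with the same value.

For (b), the dual of a homogeneous cone is homogeneous.  Homogeneous cones are
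linear sections of semidefinite cones \cite{Chua,Faybusovich}, and they are
nice \cite{CT}.

For (c), write \(K=\pi(L\cap Q)\) as in Proposition~\ref{prop:upper}.  Let
\(\T_Q\) be the scheme for \(Q\) given by (a), and put
\[
 \T=\{(y_1,\ldots,y_k;y):
  (\pi^Ty_1,\ldots,\pi^Ty_k;\pi^Ty)\in\T_Q+(L^\perp)^{k+1}\}.
\]
Then \((D_\T)\) is the dual \((D_{\T_Q})\) of the equivalent program
\(\inf\{\ip{\pi^Tc}w:A\pi w=b,\ w\in L\cap Q\}\).  Hence \(\T\) is exact.
\end{proof}

\begin{corollary}[Optimal block orders]
\label{cor:orders}
If \(\sxdeg K\) is finite, then it is the least value of \(\sxdeg\T\) over exact
schemes for \(K\).  If \(\sxdeg K\leq d\) and \(K\) has a \(d\)-curve, then this
least value is \(d\), the least value over normalized exact schemes is \(d+1\),
and
\[
 \sxdeg T(K)=\sxdeg\FR_k(K)=d+1\qquad(k\geq2).
\]
In particular, the entries of Table~\ref{tab:orders} hold.
\end{corollary}

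\begin{proof}
The first statement follows from \eqref{eq:slice} and
Theorem~\ref{thm:own}(c).  The values \(d+1\) follow from
Corollary~\ref{cor:lower} and Proposition~\ref{prop:upper}.  The same two
results exclude \(\sxdeg K<d\).  For the table, use Lemma~\ref{lem:curves} and,
in the last row, the Gram-matrix representation of sums of squares.
\end{proof}

\subsection{Exponential growth of the multipliers}

Identify the three-dimensional Lorentz cone with \(\Sym^2_+\).  Let \(\tan'\) be
any mapping on this cone that satisfies \(\tan'(u)\subseteq\tan(u)\) and has an
SOCP-representable graph.  Hu's mapping is one example.  Apply \(\tan'\)
blockwise on \(K=(\Sym^2_+)^N\), which has height \(2N\).

\begin{proposition}[Compounded rescaling]
\label{prop:exp}
For each such mapping \(\tan'\), there are programs over \((\Sym^2_+)^N\), for
all \(N\geq1\), with value zero and with integer data bounded independently of
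\(N\), that have the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item Every feasible point of the dual defined by \(\T(\tan')\) has
\(\max_j\|\lambda_j\|_\infty\geq2^N\).
\item The dual defined by \(\T(\tan)\), lifted to blocks of order at most three,
has an optimal point with \(\eta=0\) and \(\lambda_j\in\{0,1\}^N\).  All
variables of this point, including the auxiliary ones, are bounded independently
of \(N\).
\end{enumerate}
\end{proposition}

\begin{proof}
The graph of \(\tan'\) is a sound scheme with \(k=1\).  Apply
Theorem~\ref{thm:rescaling} with the curve of Lemma~\ref{lem:curves}(a).  The
set of exceptional parameters is countable and semialgebraic, hence finite.
Choose an integer \(t\) outside it, and put \(u=u_t\) and \(u'=u_t'\).  These are
integer matrices that span \(\tan(u)\).  There is \(\gamma\geq1\) such that, for
\(\kappa\geq0\),
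\begin{equation}
 Mu'-\theta u\in\tan'(\kappa u)
 \quad\Longrightarrow\quad\max\{|M|,\theta\}\leq\gamma\kappa.
 \label{eq:block}
\end{equation}
Fix an integer \(B\geq8\gamma^2\), and consider the program
\[
\begin{aligned}
 \inf\quad&B\ip{u'}{x_N}\\
 \text{subject to}\quad&\ip u{x_1}=0,\\
 &\ip u{x_i}+B\ip{u'}{x_{i-1}}=0\qquad(2\leq i\leq N),\\
 &x_1,\ldots,x_N\in\Sym^2_+.
\end{aligned}
\]
Let \(\bar x\) span the ray \(\Sym^2_+\cap u^\perp\).  The constraints force
every \(x_i\) onto this ray, so the value is zero.

For (a), take a dual feasible point, and put \(h=2N\).  Set
\(\lambda_{h+1}=-\eta\) and \(\lambda_{h+1,N+1}=1\), and set
\(\lambda_{j,N+1}=0\) for \(j\leq h\).  Block \(i\) of \(y_j\) is then
\[
 \lambda_{ji}u+B\lambda_{j,i+1}u'\qquad(1\leq j\leq h+1).
\]
All \(y_j\) are orthogonal to \((\bar x,\ldots,\bar x)\).  By the induction used
for soundness, so are all \(q_j\).  Hence block \(i\) of \(q_j\) is
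\(\kappa_{ji}u\) with \(\kappa_{ji}\geq0\).  Put \(\kappa_{0i}=0\).  From
\(z_1=0\) and \eqref{eq:block},
\[
 B|\lambda_{j,i+1}|\leq\gamma\kappa_{j-1,i},\qquad
 \kappa_{ji}\leq|\lambda_{ji}|+\gamma\kappa_{j-1,i}.
\]
Let \(s_j=\sum_{i=1}^NB^{i-1}\kappa_{ji}\) and
\(\Lambda=\max_{j\leq h}|\lambda_{j1}|\).  These inequalities give
\(s_j\leq\Lambda+2\gamma s_{j-1}\) for \(j\leq h\).  The first inequality, at
\(j=h+1\) and \(i=N\), gives \(B^N\leq\gamma s_h\).  Therefore
\[
 B^N\leq\gamma\Lambda\sum_{l=0}^{h-1}(2\gamma)^l\leq\Lambda(2\gamma)^{2N},
\]
and \(\Lambda\geq(B/4\gamma^2)^N\geq2^N\).

For (b), let \(\lambda_j\) be the \(j\)th unit vector for \(j\leq N\), let
\(\lambda_j=0\) for \(N<j\leq h\), and let \(\eta=0\).  For \(j\leq h\), let
\(q_j\) equal \(u\) in the first \(\min\{j,N\}\) blocks and zero in the others.
Let \(q_{h+1}=0\).  Then \(z_j=y_j-q_j\) vanishes in each block where
\(q_{j-1}\) vanishes, and it lies in \(\tan(u)\) in the other blocks.  So the
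point is feasible, with value zero.  The blockwise pairs \((q_{j-1},z_j)\) come
from a finite list that does not depend on \(N\).  Fixing one lift for each pair
on the list bounds the auxiliary variables.
\end{proof}

\section{Relation to existing exact-duality frameworks}
\label{sec:related}

Pataki gave two routes to an explicit exact dual \cite{Pataki}.  One represents
the full tangent-space constraint.  The other represents a smaller mapping and
rescales.  For semidefinite programs, he realized the first route with blocks of
order \(2d\), and he later used it to describe the whole feasible set of
Ramana's dual \cite{Pataki2025}.  Corollary~\ref{cor:orders} separates the two
routes: the least block order is \(d+1\) for the first and \(d\) for the second.

The same separation explains the history of the question for SOCP.  P\'olik and
Terlaky \cite{PT} used cones outside the Lorentz class, whereas Hu \cite{Hu}
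followed the second route.  By Corollary~\ref{cor:socp}, the first route cannot
be completed with Lorentz cones, at any formulation size.  By
Theorem~\ref{thm:rescaling}, rescaling is present in every exact scheme in SOCP
form for a nonpolyhedral cone, whether or not the scheme is derived from tangent
spaces.

Liu and Pataki \cite{LP} obtain exact duals for arbitrary closed convex cones
from the cones \(\FR_k(K)\).  Proposition~\ref{prop:upper} and
Corollary~\ref{cor:orders} determine the block order of these cones to within
one whenever \(K\) has a semidefinite lift, and exactly in the cases of
Table~\ref{tab:orders}.  It was known that a nonclosed set can require larger
blocks than its closure when the closure is polyhedral
\cite[Remark~2.7]{Scheiderer}.  The reason in that case is that projections of
polyhedra are closed.  This reason is unavailable from order two onward, and
Lemma~\ref{lem:bounds} takes its place.

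The lower bounds have two limits.  First, they concern duals of the form
\eqref{eq:dual}.  They do not cover formulations in which the data enter in
other ways, for instance through primal variables or after preprocessing.
Second, linear growth is proved for arbitrary schemes, but the exponential bound
is proved only for the blockwise schemes \eqref{eq:pataki}.  None of the results
is a lower bound on the time needed to solve a conic program.

\section{Conclusion}

For duals of Ramana type, exactness and normalization have different costs.
Exactness needs no larger cone for homogeneous cones, and no larger block for
cones with a semidefinite lift.  Keeping the reducing directions bounded, as
facial reduction does, costs at most one additional block order.  It costs
exactly one for nonpolyhedral SOCP-representable cones, for semidefinite cones
of order at least two, and for cones of sums of squares.  In particular,
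Lorentz-cone constraints can express an exact dual for SOCP, but they cannot
express the set of its facial reduction sequences.

\end{document}
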